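# Finding the number of clusters with the jump method: Sharp conditions on the power and the separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jump method of Sugar and James raises the k-means distortion curve to a power $-Y$ and selects the number of clusters at the largest increment. Its existing guarantee needs a bound $K_{max}$ on the number of centers and allows only $Y\le 1/(2\log_2K_{max})$, whereas the recommended power in dimension $p$ is $p/2$. We remove the bound on the number of centers and attach to each cluster distribution an *effective dimension* $q$. Every $Y\le(q-2)/3$ is valid, and no $Y>q/2$ is valid for all numbers of clusters. We determine the required separation, including its leading constant. For a mixture of $G$ Gaussians we show that $Y=p/2$ itself is valid for all but finitely many pairs $(p,G)$, and that every larger power fails. A distance of order $\sqrt G$ between the means then suffices, however large the dimension. The proofs rest on dimension-free bounds for the increments of the distortion curve.

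## 1 Introduction

Many rules for choosing the number of clusters compare k-means fits of different sizes. Examples are the index of Calinski and Harabasz (1974), the gap statistic (Tibshirani *et al.*, 2001) and the jump method of Sugar and James (2003), hereafter SJ. Schubert (2023) gives a review. Recent theory has concentrated on other estimators, such as the peeling algorithm of Bhattacharyya *et al.* (2020), singular value thresholding (Qing, 2026) and minimax order estimation for Gaussian mixtures (Gassiat and Naulet, 2026). For the jump method itself, the strongest guarantee we know of is still Theorem 3 of SJ. This paper strengthens that theorem.

Consider $G$ clusters in $\mathbb R^p$ with equal priors and a common covariance, standardized to the identity. Write $X=\mu_M+Z$, where $M$ is uniform on $\{1,\dots,G\}$ and, given $M$, the vector $Z$ has mean zero, identity covariance and infinite support. Let $s=\Delta\sqrt p$ be the smallest distance between two means. The distortion is

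$$d_K=\frac1p\min_{c_1,\dots,c_K}E\min_i|X-c_i|^2,\tag{1}$$

and the jumps at power $Y>0$ are

$$J_K=d_K^{-Y}-d_{K-1}^{-Y},\qquad d_0^{-Y}=0.\tag{2}$$

We say that the method *selects* $G$ if $J_G>J_K$ for every positive integer $K\ne G$.

For identically distributed clusters with finite fourth moments, SJ prove that $J_G$ is the largest of $J_1,\dots,J_{K_{max}}$ when $\Delta$ is large and

$$Y<1/\log_2(K_{max}^2/N_*).\tag{3}$$

Here $N_*\le1$ is the smallest entropy power of a coordinate of $Z$. The right side of (3) is at most $1/2$ and vanishes as $K_{max}\to\infty$. SJ recommend $Y=p/2$ on heuristic grounds and suggest replacing $p$ by an effective number of dimensions. They leave open both the choice of $Y$ and the relaxation of their separation condition.

We address both questions. The critical separation turns out to be

$$\Delta_*=\sqrt{2G\,(2^{1/Y}-1)}.\tag{4}$$

Our main results place no bound on $K$.

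1. For general clusters, the largest power that is valid for every $G$ lies between $(q-2)/3$ and $q/2$, where $q$ is defined in (11). For subgaussian clusters with entropy power bounded below, $q$ has order $p$.
2. Separation $\Delta_*$ is sufficient, and necessary in the worst case, up to an additive term that does not depend on $G$.
3. For Gaussian clusters the largest valid power is exactly $p/2$, outside a finite set of pairs $(p,G)$. At this power $\Delta$ may tend to zero like $p^{-1/2}$, while SJ require $\Delta>6$.

Section 2 collects background from quantization theory. Section 3 treats Gaussian clusters, Section 4 treats general clusters, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Quantization theory

### 2.1 Known results

Logarithms are natural unless a base is shown. We use the following facts.

**(I)** The minimum in (1) is attained. An optimal codebook has $K$ distinct centers, each cell has positive probability, and each center is the conditional mean of its cell (Graf and Luschgy, 2000, Theorems 4.1 and 4.12). For a scalar standard normal, $d_2=1-2/\pi$ (Max, 1960).

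**(II)** Write $d_k^0$ for the distortion of a single cluster. If the cluster has a density and finite fourth moments, Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) gives constants $z_1,z_2>0$, depending on its law, such that

$$z_1k^{-2/p}\le d_k^0\le z_2k^{-2/p},\qquad k\ge1.\tag{5}$$

**(III)** If $X$ has differential entropy $h(X)$, the Shannon lower bound (Cover and Thomas, 1991) gives

$$d_K\ge N(X)K^{-2/p},\qquad N(X)=e^{2h(X)/p}/(2\pi e).\tag{6}$$

**(IV)** Let $Z$ be standard Gaussian, and let $f\ge0$ be Lipschitz with $P(f(Z)>0)\le w<1$. Put $m(w)=\phi(t)/w$, where $w=1-\Phi(t)$. The function $m$ is decreasing, and

$$\log(1/w)\,Ef^2\le2E|\nabla f|^2,\qquad m(w)\,Ef\le E|\nabla f|.\tag{7}$$

The first inequality follows from the logarithmic Sobolev inequality (Gross, 1975) and Jensen's inequality. The second follows from the coarea formula and Gaussian isoperimetry (Borell, 1975), which says that a set of probability $v$ has Gaussian perimeter at least $v\,m(v)$.

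### 2.2 Connections between increments and jumps

Centers placed at the means give $d_G\le1$. For $G\ge2$ it follows that

$$d_{G-1}>2^{1/Y}\quad\Longrightarrow\quad J_K<\tfrac12<J_G\ \text{ for all }K<G.\tag{8}$$

Serving the two closest clusters by their midpoint gives distortion at most $1+\Delta^2/(2G)$, which equals $2^{1/Y}$ at $\Delta=\Delta_*$. This is the origin of (4).

The harder task is to exclude a large jump beyond $G$. SJ bound the total rise of the transformed curve up to $K_{max}$, and this forces $Y$ to be small. We bound each step separately, using

$$J_K\le Y\,d_K^{-Y-1}(d_{K-1}-d_K),\qquad K\ge2.\tag{9}$$

The closest earlier work on these increments is Graf *et al.* (2012). They prove $d_{K-1}-d_K\asymp K^{-1-2/p}$, with constants depending on the distribution and the dimension. We borrow their method of inserting or deleting one center. To use (9) with $Y$ of order $p$, however, we need bounds that are uniform in $p$, $G$ and the means.

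## 3 Jumps for Gaussian clusters

SJ motivate the power $p/2$ by the approximation $d_K^{-p/2}\propto K/G$. Differentiating it suggests that one more center lowers the distortion by a fraction of order $1/(pK)$. Our first theorem proves the corresponding upper bound at every rate and in every dimension.

**Theorem 1** *There are absolute constants $s_0$ and $C_1$ with the following property. Suppose the clusters are Gaussian and either $G=1$ or $s\ge\max(s_0,\sqrt G)$. Then for all $p\ge1$ and $K>G$,*

$$d_{K-1}-d_K\le\frac{C_1d_K}{pK}\qquad\text{and}\qquad d_K^{-p/2}\le\frac{eK}{G}.\tag{10}$$

The proof is in Appendix A.1. By (9), all jumps beyond $G$ at power $p/2$ are $O(1/G)$. This is enough when $G$ is large. A finer argument covers small $G$ in high dimension.

**Theorem 2** *Suppose the clusters are Gaussian, and let $s_*=\sqrt{2Gp(4^{1/p}-1)}$, so that $4G\log2\le s_*^2\le6G$. There are absolute constants $C_2$ and $n_0$ such that the following hold.*

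*(a) Let $Y=p/2$ and $\max(p,G)\ge n_0$. The method selects $G$ if $G=1$ or $s\ge s_*+C_2\sqrt{\log G}$.*

*(b) Let $Y=p/2$ and $G\ge n_0$. There are means with $s=s_*-1$ for which $J_{G-1}>J_G$.*

*(c) If $Y>p/2$, then $\sup_KJ_K=\infty$ for all $p$, $G$ and means.*

The proof is in Appendix A.2. Parts (a) and (b) locate the worst-case threshold up to a factor $1+O(\sqrt{\log G/G})$, uniformly in $p$. Part (c) is a direct consequence of Zador's theorem, and shows that (a) holds at the last possible power.

## 4 Jumps for non-Gaussian clusters

### 4.1 Results at finite separation

Define the *effective dimension* of a cluster by

$$q=\inf_{k\ge2}\frac{2\log k}{\log(1/d_k^0)}.\tag{11}$$

When positive, it is the largest number for which $d_k^0\ge k^{-2/q}$ for all $k$. Replacing the infimum by a limit gives the classical quantization dimension (Graf and Luschgy, 2000; Raginsky and Lazebnik, 2005). We need the infimum because a spurious jump can occur at any $k$. For a Gaussian, (5) and (6) give $q=p$.

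The next theorem is our main result. Its clusters need not be identically distributed.

**Theorem 3** *Suppose that $G\ge2$ and that every cluster has effective dimension at least $q>2$ and satisfies $\mathrm{Var}(|Z|^2/p)\le V$. Let*

$$0<Y\le\frac{q-2}{3},\qquad T=100+3000\sqrt{(Y+1)V}.$$

*(a) If $\Delta\ge\Delta_*+T$, the method selects $G$.*

*(b) If $\Delta_*\ge2T$, then for the same cluster distributions there are means with $\Delta=\Delta_*-T$ for which $J_{G-1}>J_G$.*

The proof is in Appendix A.3. Its key step is to merge two cells belonging to the same cluster, which costs at most about $(1-d_K)/(K-G)$. The quantity $V$ is the one used by SJ. For independent coordinates with bounded fourth moments, $V=O(1/p)$, so $T$ stays bounded for all $Y\le p$. We have not optimized the constants in $T$.

The same argument applies to a single cluster, where it shows that the range of $Y$ is close to optimal.

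**Corollary 1** *Let $G=1$, and let the cluster have effective dimension $q$. If $0<Y\le(q-2)/3$, then $J_K\le5/6<J_1$ for all $K\ge2$. If $Y>q/2$, then $J_K>J_1$ for some $K$.*

The proof is in Appendix A.4. For large $q$, therefore, no guarantee covering all $G$ can enlarge our range by more than a factor $3/2+o(1)$. The following bounds, proved in Appendix A.5, show that $q$ grows with $p$ under weak conditions.

**Proposition 1** *Suppose a cluster has $N(Z)>0$, and put $\lambda=\log(e/N(Z))$.*

*(a) If $p\ge4$, then $q\ge2\log(p/2)/\lambda$.*

*(b) If the coordinates are independent with fourth moments at most $\kappa$, then $q\ge\sqrt p/(64\kappa\lambda)$.*

*(c) If $Ee^{\langle b,Z\rangle}\le e^{\sigma^2|b|^2/2}$ for all $b$, then $q\ge p/(2\sigma^2\lambda)$.*

### 4.2 Results at large separation

When $\Delta$ is large, the valid powers can be described through a single cluster. This also covers small effective dimensions. Write $J_k^0$ for the jumps of the curve $d_k^0$.

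**Theorem 4** *Suppose the clusters are translates of one distribution. Fix $Y>0$ and $2\le G\le K_{max}<\infty$, and assume*

$$J_k^0<1\quad\text{for }2\le k\le K_{max}-G+1.\tag{12}$$

*Then there is $\Delta_0$, not depending on the means, such that $J_G$ is the unique largest jump among $K\le K_{max}$ whenever $\Delta\ge\Delta_0$.*

*If the clusters have a density and finite fourth moments, and $Y<p/2$, the same holds with $K_{max}=\infty$. For such clusters, (12) holds with $K_{max}=\infty$ for all sufficiently small $Y$.*

The proof is in Appendix A.6. Since $J_1^0=1$, condition (12) with $G=1$ says exactly that the method is right for one cluster. So a power works for all $G\le K_{max}$ at large separation if and only if it works for $G=1$. Applying (6) to each coordinate shows that (3) implies $(d_k^0)^{-Y}<2$ for $k\le K_{max}$, and hence (12). Theorem 4 thus contains the large-separation statement of SJ, without their fourth moment assumption.

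One part of SJ's Theorem 3 needs correction. Their lower bound $p\Delta^2W/(9G)$ for $K<G$ is a bound on $pd_K$ rather than on $d_K$. This affects their finite-separation condition and their claim that (3) suffices for every $\Delta>6$ as $p\to\infty$. For example, take two Gaussians with $\Delta=7$, $K_{max}=10$ and $Y=0.1$, so that (3) holds. Then $d_1=1+49/4$ for every $p$, while $d_2\to1$. Hence $J_1\approx0.77$ and $J_2\to1-J_1\approx0.23$. Their statement for $\Delta\to\infty$ is unaffected.

## 5 Discussion

Our theorems, like those of SJ, concern the population curve. For fixed $K_{max}$ and known covariance they imply strong consistency of the method based on exact k-means. Indeed, $\sqrt{pd_K}$ is 1-Lipschitz in the quadratic Wasserstein distance, in which the empirical distribution converges almost surely. The negative results concern the jump statistic only, and other estimators can succeed at smaller separations.

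Two questions remain. We have not evaluated $n_0$, and we do not know whether $Y=p/2$ is valid for the finitely many Gaussian cases with $\max(p,G)<n_0$. In those cases Theorems 3 and 4 and Corollary 1 supply smaller powers. It would also be useful to estimate a lower bound for $q$ from unlabeled data, since this would turn Theorem 3 into a rule for choosing $Y$.

## A Proofs of the theorems

Put $D_K=pd_K$, $\delta_K=D_{K-1}-D_K$ and $x=K/G$. The letter $C$ denotes absolute constants, and $E_j$, $P_j$ denote conditioning on $M=j$. For a given codebook, $r(y)$ is the distance from $y$ to the nearest center, and $\rho_j=r(\mu_j)$. The *owner* of a center is the index of its nearest mean, with ties broken in a fixed way. A center not owned by $j$ is at distance at least $s/2$ from $\mu_j$.

We use three simple observations. First, inserting a point $y$ into an optimal $K$-point codebook gives

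$$E\big(r(X)^2-|X-y|^2\big)_+\le\delta_{K+1}.\tag{13}$$

Second, if $K<G$ then two means share a nearest center, so $\sum_j\rho_j^2\ge s^2/2$.

Third, let $|\mu_1-\mu_2|=s$ and let all other distances between means tend to infinity. Then $d_{G-1}\le1+\Delta^2/(2G)$ and $d_{G-2}^{-Y}\to0$, so

$$J_{G-1}-J_G\ge2\Big(1+\frac{\Delta^2}{2G}\Big)^{-Y}-d_G^{-Y}-o(1).\tag{14}$$

### A.1 Proof of Theorem 1

We begin with two lemmas. The first holds for any distribution and averages the merging cost of Ward (1963).

**Lemma 1** *Let $c(X)$ be the nearest center in an optimal $K$-point codebook. For any points $y_1,\dots,y_L$ with $L<K$,*

$$(K-L)\,\delta_K\le E\min_l|c(X)-y_l|^2.$$

*In particular, $(K-L)\delta_K\le4D_L$.*

**Proof.** Let $w_i$ be the cell probabilities. Merging cells $i$ and $k$ costs $w_iw_k|c_i-c_k|^2/(w_i+w_k)$, and this is at least $\delta_K$. Group the centers according to their nearest $y_l$. For a nonempty group of $n$ centers with total probability $w$,

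$$w\sum_iw_i|c_i-y_l|^2\ge\sum_{i<k}w_iw_k|c_i-c_k|^2\ge\delta_K\sum_{i<k}(w_i+w_k)=\delta_K(n-1)w.$$

Divide by $w$ and sum over the groups. If the $y_l$ form an optimal $L$-point codebook, the expectation in the lemma is at most $2D_K+2D_L\le4D_L$. ∎

Suppose the clusters are identically distributed and satisfy (5), and let $x\ge2$. Taking $L=G\lfloor x/2\rfloor$ and using $d_L\le d^0_{\lfloor x/2\rfloor}$ gives

$$d_{K-1}-d_K\le8z_2(4/x)^{2/p}/K.\tag{15}$$

**Lemma 2** *Assume the hypotheses of Theorem 1, with $s_0$ sufficiently large.*

*(a) Let $c$ be a function of $X$ taking at most $K$ values, where $K>G$. If $E|X-c|^2\le p+\gamma$ with $\gamma\ge0$, then $E|c-\mu_M|^2\le4\gamma+48\log x$.*

*(b) If $G\ge2$, then $D_{G-1}\ge p+(s-12\sqrt{\log s})^2/(2G)$.*

*(c) For all $K$, $d_K^{-p/2}\le xe^{H(M|X)}$. If $G\ge2$, then $H(M|X)\le e^{-s^2/10}$.*

**Proof.** Let $c$ be any function of $X$ with at most $K$ values, and put $A^2=E|c-\mu_M|^2$. If $Z$ has conditional mean $b$ on an event of probability $w$, Jensen's inequality gives $we^{|b|^2}\le Ee^{\langle b,Z\rangle}=e^{|b|^2/2}$. Thus $|b|^2\le2\log(1/w)$. Apply this given $M$ to the level sets of $c$, and use the Cauchy–Schwarz inequality:

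$$E|X-c|^2=p+A^2-2E\langle Z,c-\mu_M\rangle\ge p+A^2-2A\sqrt{2H(c|M)}.\tag{16}$$

Also $H(c|M)=H(c)-\log G+H(M|c)\le\log x+H(M|c)$.

Let $G\ge2$. The owner of $c$ differs from $M$ with probability $\epsilon\le4A^2/s^2$. By Fano's inequality,

$$H(M|c)\le\epsilon\log(eG/\epsilon)\le t\epsilon+Ge^{-t}\qquad\text{for all }t>0.$$

Take $t=4\log s$ and use $G\le s^2$ to get

$$H(c|M)\le\log x+\frac{16A^2\log s+1}{s^2}.\tag{17}$$

When $G=1$ the last term is absent.

For (a), (16) gives $A^2\le2\gamma+8H(c|M)$. Now insert (17), and use $128\log s/s^2\le1/2$ and $s^{-2}\le1/G\le2\log x$.

For (b), take an optimal codebook with $K=G-1$. Then $A^2\ge s^2/(2G)\ge1/2$, so (17) gives $H(c|M)\le18A^2\log s/s^2$. By (16), $D_{G-1}\ge p+A^2(1-12\sqrt{\log s}/s)$, which implies (b).

For (c), apply (6) with $h(X)=\frac p2\log(2\pi e)+\log G-H(M|X)$. The nearest-mean classifier errs with probability at most $Ge^{-s^2/8}$. Fano's inequality therefore gives $H(M|X)\le s^2e^{-s^2/8}(1+s^2/8)\le e^{-s^2/10}$. ∎

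**Proof of Theorem 1.** The second bound in (10) follows from Lemma 2(c). It gives $d_K\ge e^{-2}x^{-2/p}$. We must show that $K\delta_K\le Cd_K$. Lemmas 1 and 2(a) yield

$$G\delta_K\le\frac{48\log x}{x-1}.\tag{18}$$

This proves the claim when $x$ is below any fixed absolute constant $x_0\ge2$. For $x\ge2$, (15) proves it in the finitely many dimensions $p<16$. So assume that $p\ge16$ and $x\ge x_0$, with $x_0$ large.

Take an optimal codebook with cells $\Omega_i$. Let $c$ and $c'$ be the nearest and second nearest centers to $X$, and put $g=|X-c'|^2-|X-c|^2$. Then $g=\sum_ig_i(X)$, where

$$g_i(y)=\Big(\min_{k\ne i}\big\{|y-c_k|^2-|y-c_i|^2\big\}\Big)_+.$$

Each $g_i$ is Lipschitz, vanishes outside $\Omega_i$, and has gradient $2(c-c')$ almost everywhere on $\Omega_i$. Deleting $c_i$ costs $Eg_i$, so $K\delta_K\le Eg$. It suffices to prove $Eg\le Cd_K$.

*Step 1: all cells are small.* Let $w=P_j(X\in\Omega_i)$ and $t=w/2$, and fix a unit vector $v$. The slab $|\langle X-c_i,v\rangle|<t$ has $P_j$-probability at most $t$. After changing the sign of $v$ if necessary, the part of $\Omega_i$ on which $\langle X-c_i,v\rangle\ge t$ has $P_j$-probability at least $w/4$. Inserting $c_i+tv$ gains at least $t^2$ there, so (13) gives $w^3/16\le G\delta_{K+1}$. The right side of (18) decreases in $x$, so it also bounds $G\delta_{K+1}$. Hence $w\le x^{-1/4}$ for $x\ge x_0$.

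*Step 2: $g$ is bounded in $L^2$.* Apply the first inequality in (7) to each $g_i$ under each $P_j$. Sum over $i$, average over $j$, and apply Lemma 2(a) to $c$ with $\gamma=0$ and to $c'$ with $\gamma=Eg$. This gives

$$\tfrac14\log x\;Eg^2\le8E|c-c'|^2\le16\,(96\log x+4Eg).$$

Therefore $Eg^2\le C$. If $x\le9^{p+2}$, then $d_K$ is bounded below by an absolute constant and we are done. Assume from now on that $x>9^{p+2}$.

*Step 3: a pointwise bound on $r$.* Let $y=\mu_j+z$ and $\rho=\min(r(y)/3,\sqrt p)$. Inserting $y$ gains at least $3\rho^2$ on the ball of radius $\rho$ about $y$. Symmetry of the ball, followed by comparison with its inscribed cube, gives

$$P(|Z-z|\le\rho)\ge e^{-|z|^2/2}P(|Z|\le\rho)\ge e^{-|z|^2/2}\Big(\frac{\rho}{3\sqrt p}\Big)^p.$$

Lemma 1 with $L=G$ gives $G\delta_{K+1}\le8p/x$. So (13) implies

$$\min\big(r(y)/\sqrt p,\,3\big)\le\Lambda(z):=9\big(e^{|z|^2/2}/x\big)^{1/(p+2)}.$$

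Since $\Lambda(0)\le1$, we have $r(\mu_j)\le\sqrt p$ and hence $r(y)\le\sqrt p+|z|$. Considering separately the cases $r(y)\le3\sqrt p$ and $r(y)>3\sqrt p$, we obtain $r(y)/\sqrt p\le\Lambda(z)(1+|z|/\sqrt p)$. Thus $U=r(X)|Z|/p$ satisfies

$$EU^6\le Cx^{-6/(p+2)}Ee^{4|Z|^2/p}\le Cx^{-4/p}\le Cd_K^2.$$

Here we used $Ee^{4|Z|^2/p}=(1-8/p)^{-p/2}\le2^8$ for $p\ge16$.

*Step 4: integration by parts.* Apply the Gaussian identity $E\,\mathrm{div}F(X)=E\langle F(X),Z\rangle$ to $F(y)=\sum_ig_i(y)(y-c_i)$. This field is locally Lipschitz with polynomial growth. Since $2\langle c-c',X-c\rangle=g-|c-c'|^2$, we get

$$(p+1)Eg=E|c-c'|^2+E\,g\langle X-c,Z\rangle.$$

Now $|c-c'|^2\le4r(X)^2+2g$ and $\langle X-c,Z\rangle\le pU\le p(\frac12+4U^3)$. By Steps 2 and 3,

$$(p/2-1)Eg\le4pd_K+4p\sqrt{Eg^2\,EU^6}\le Cpd_K.$$

Hence $Eg\le Cd_K$. ∎

### A.2 Proof of Theorem 2

We need three more lemmas. The first holds for arbitrary clusters and plays the role of Lemma 2 of SJ. Let $d_k^{(j)}$ be the distortion curve of cluster $j$. For $K\ge G$ define

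$$\bar d_K=\min_{K_j\ge1,\ \sum K_j=K}\frac1G\sum_jd^{(j)}_{K_j},\qquad\tau=\max_jE_j\Big[\frac{|Z|^2}{p};\ |Z|\ge\frac s8\Big].$$

For fixed cluster distributions, $\tau\to0$ as $\Delta\to\infty$.

**Lemma 3** *If $G\ge2$ and $\Delta^2\ge7000(1+G\tau)$, then*

*(a) $d_{G-1}\ge1+(\Delta^2-24\Delta)/(2G)-9\tau$;*

*(b) $\bar d_K-9\tau\le d_K\le\bar d_K$ for $K\ge G$;*

*(c) $(K-G)(d_{K-1}-d_K)\le1-d_K+49\tau$ for $K>G$.*

**Proof.** Divide all vectors by $\sqrt p$, so that $E_j|Z|^2=1$ and the separation is $\Delta$. Take an optimal $K$-point codebook. Let $K_j$ be the number of centers owned by $j$, let $e_j=E_jr(X)^2$, and let $\hat M$ be the owner of the center $c$ nearest to $X$.

Call $j$ *far* if $\rho_j\ge\Delta/4$, and *near* otherwise. A near index owns at least one center. Let $F$ be the set of far indices and $F'$ the set of near indices with $K_j\ge2$. Counting centers gives $|F'|\le K-G+|F|$. The triangle inequality gives $e_j\ge\rho_j^2-2\rho_j$ for every $j$.

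Suppose $M=j$ is near and $\hat M\ne j$. Then $\Delta/2-|Z|\le r(X)\le|Z|+\Delta/4$. So $|Z|\ge\Delta/8$, and some center owned by $j$ is within $3|Z|$ of $X$. For near $j$ it follows that

$$e_j\ge d^{(j)}_{K_j}-9\tau,\qquad\text{and}\qquad e_j\ge1+\rho_j^2-9\tau\ \text{ if }K_j=1.\tag{19}$$

Let $K=G-1$ and $Q=\sum_j\rho_j^2$. Then $|F'|\le|F|\le16Q/\Delta^2$. We have $2\rho_j+1\le12\rho_j^2/\Delta$ on $F$ and $2\rho_j+1\le3\Delta/4$ on $F'$. Use $e_j\ge1+\rho_j^2-(2\rho_j+1)$ on $F\cup F'$ and (19) elsewhere. This gives

$$Gd_{G-1}\ge G+(1-24/\Delta)Q-9G\tau.$$

Since $Q\ge\Delta^2/2$, (a) follows.

Now let $K>G$. By Lemma 1 and the conditional mean property in (I),

$$(K-G)(d_{K-1}-d_K)\le E|c-\mu_{\hat M}|^2=E|X-\mu_{\hat M}|^2-d_K.$$

We always have $|X-\mu_{\hat M}|\le r(X)+|c-\mu_M|\le2r(X)+|Z|$. This is at most $7|Z|$ when $M$ is near and $\hat M\ne M$. For far $j$ we have $e_j\ge\Delta^2/32\ge4$, so $E_j|X-\mu_{\hat M}|^2\le8e_j+2\le1+9e_j$. With $e_F=\sum_{j\in F}e_j$, we conclude that

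$$(K-G)(d_{K-1}-d_K)\le1-d_K+49\tau+9e_F/G.\tag{20}$$

It remains to exclude far indices. By (19) and $|F|\le e_F/4$,

$$Gd_K\ge G-|F|-|F'|-9G\tau+e_F\ge G-(K-G)-9G\tau+e_F/2.$$

As $d_K\le1$, this gives $G(1-d_K)+9e_F\le18(K-G+9G\tau)$. So (20) yields

$$G(d_{K-1}-d_K)\le18+211G\tau\qquad\text{for all }K>G.$$

Suppose an optimal codebook of size $K\ge G$ had a far index $j$. Inserting $\mu_j$ would give

$$\Delta^2/32-1\le e_j-1\le G(d_K-d_{K+1})\le18+211G\tau,$$

contrary to the hypothesis. Hence $F$ is empty for every $K\ge G$. Now (19) gives the lower bound in (b), and (20) gives (c). The upper bound in (b) comes from quantizing each cluster separately. ∎

The next lemma is a uniform, qualitative form of the redundancy of lossy source coding. The change of measure in its proof is standard in that subject (Kostina and Verdú, 2012).

**Lemma 4** *For a standard Gaussian, $(d_K^0)^{-p/2}/K\to0$ as $\min(p,K)\to\infty$.*

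**Proof.** Put $d=d_K^0$ and $R=\frac p2\log(1/d)$. If the claim fails, there is a sequence with $p,K\to\infty$ along which $e^R/K$ is bounded below. In particular $R\to\infty$. Define

$$\iota_c(z)=R+\frac{|z|^2}2-\frac{|z-c|^2}{2d},\qquad\eta=\sup_{c,\ t\ge R-1}e^tP(\iota_c(Z)>t).$$

For an optimal codebook, $E\max_i\iota_{c_i}(Z)=R$. A union bound gives

$$1\le\int_{R-1}^\infty P\big(\max_i\iota_{c_i}(Z)>t\big)\,dt\le K\eta e^{1-R}.$$

We obtain a contradiction by showing that $\eta\to0$.

The function $\iota_c$ is the log density ratio of $N(c,dI)$ to $N(0,I)$. Hence $P(\iota_c(Z)>t)=E[e^{-W};W>t]$, where, for a standard Gaussian vector $\xi$,

$$W=\Big[R-\frac{(1-d)p}2\Big]+\frac{|c|^2}2+\sqrt d\,|c|\,\xi_1-\frac{1-d}2\big(|\xi|^2-p\big).$$

Splitting $(t,\infty)$ into unit intervals gives $\eta\le2\sup_{c,\,v\ge R-1}P(v<W\le v+1)$. Take any sequence of pairs $(c,v)$ with $v\ge R-1$. After passing to a subsequence, one of three cases holds.

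* $(1-d)\sqrt p\to\infty$. Condition on $\xi_1$. The $\chi^2_{p-1}$ density is at most $C/\sqrt p$, so the probability tends to zero.
* $(1-d)\sqrt p$ is bounded and $|c|\to\infty$. Then $d\to1$ and the last term of $W$ is tight. The normal term has variance tending to infinity, so the probability tends to zero.
* Both are bounded. The bracket is $O(p(1-d)^2)=O(1)$, so $W$ is tight. The probability tends to zero because $v\to\infty$. ∎

**Lemma 5** *For a standard Gaussian in any dimension, let $S_k=p(1-d_k^0)$. Then $e^{S_k/2}-e^{S_{k-1}/2}<1$ for all $k\ge2$.*

**Proof.** Take an optimal codebook, so that $S_k=\sum_iw_i|c_i|^2$. Among sets of given probability, a half-space has the longest conditional mean. Hence $|c_i|\le m(w_i)$.

Let $i$ be a cell of smallest probability $w\le1/k$. Every center has norm at most $m(w)$, so the function $g_i$ of Appendix A.1 satisfies $E|\nabla g_i|\le4w\,m(w)$. By (7),

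$$S_k-S_{k-1}\le Eg_i\le4/k.\tag{21}$$

We next show that $\psi(t):=we^{m(w)^2/2}\le(1+w)/2$ for every $w=1-\Phi(t)$. Put $y=(1-w)/w$. Splitting a scalar standard normal at $t$ gives between-cell variance $m(w)^2/y$, which is at most $2/\pi$ by (I). If $t\le0.5$, then $y\le2.25$. On $[0,2.25]$ we have $y/\pi\le\log(1+y/2)$, by concavity and a check at the endpoints. This proves the bound for $t\le0.5$.

The function $\psi$ is decreasing, since $(\log\psi)'=-m(w)\mathrm{Var}(\xi_1\mid\xi_1>t)$. Direct evaluation gives

$$\psi(0.5)<0.60,\qquad\psi(0.8)<0.55,\qquad\psi(1.2)<0.49.$$

On $[0.5,0.8]$, $[0.8,1.2]$ and $[1.2,\infty)$, the quantity $(1+w)/2$ exceeds $0.60$, $0.55$ and $0.5$ respectively. So the bound holds for all $t$.

Jensen's inequality now gives $e^{S_k/2}\le\sum_iw_ie^{m(w_i)^2/2}\le(k+1)/2$. Combine this with (21) and $1-e^{-2/k}<2/(k+1)$. ∎

**Proof of Theorem 2.** (a) For $C_2$ large, Theorem 1 applies. With (9) it gives

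$$J_K\le\frac{C_1d_K^{-p/2}}{2K}\le\frac{eC_1}{2G},\qquad K>G.\tag{22}$$

Fix an integer $G_0>\max(eC_1,1)$, and first let $G\ge G_0$. Then $J_K<1/2$ for $K>G$. The function $s-12\sqrt{\log s}$ is increasing for large $s$, and $s_*+C_2\sqrt{\log G}\le(3+C_2)\sqrt G$. For a large absolute $C_2$, the hypothesis therefore implies $s-12\sqrt{\log s}>s_*$. Lemma 2(b) gives $d_{G-1}>4^{1/p}$, and (8) completes this case.

Now let $G<G_0$. Since $d_K\ge d_K^0$, Lemma 4 and the first inequality in (22) give an absolute $K_0\ge G_0$ such that $J_K<1/2$ whenever $p,K\ge K_0$.

For $K\le K_0$ we reduce the dimension to $p_1=K_0+G_0$. Let $p\ge p_1$, and place the means in the first $G$ coordinates. An orthogonal map fixing these coordinates preserves the mixture and can move any $K$ centers into the first $p_1$ coordinates. Thus $p-D_K$ has the same value as in dimension $p_1$. Lemma 3(b), applied in that dimension, shows that for $G\le K\le K_0$,

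$$p-D_K\to\bar S_K:=\max_{K_j\ge1,\ \sum K_j=K}\frac1G\sum_jS_{K_j}\qquad\text{as }s\to\infty.$$

The convergence is uniform in $p\ge p_1$ and the means, and $S_k$ is computed in dimension $p_1$. When $G=1$ there is equality and $s$ plays no role.

For $K>G$, let $k\ge2$ be the largest entry of a maximizing allocation. Then $\bar S_K\le S_k$ and $0\le\bar S_K-\bar S_{K-1}\le S_k-S_{k-1}$. As $p,s\to\infty$, Lemma 5 gives

$$J_K\to e^{\bar S_K/2}-e^{\bar S_{K-1}/2}\le e^{S_k/2}-e^{S_{k-1}/2}<1,\qquad G<K\le K_0.$$

By Lemma 2(b), $d_{G-1}^{-p/2}\to0$. Hence $J_G\to1$ and $J_K\to0$ for $K<G$. Only finitely many pairs $(G,K)$ are involved, so the method selects $G$ once $p$ and $s$ exceed absolute constants. Enlarging $n_0\ge G_0$ and $C_2$ proves (a).

(b) Let $s=s_*-1$. For large $G$, Lemma 2(c) applies and gives $d_G^{-p/2}\le\exp(e^{-G/10})$. Since $s_*^2-s^2\ge\sqrt G$,

$$2\Big(1+\frac{s^2}{2Gp}\Big)^{-p/2}=\Big(1-\frac{s_*^2-s^2}{2Gp\,4^{1/p}}\Big)^{-p/2}\ge1+\frac1{16\sqrt G}.$$

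For large $G$, (14) now gives means with $J_{G-1}>J_G$.

(c) By (5), $d_K\le z_2\lfloor K/G\rfloor^{-2/p}$ for $K\ge G$. Thus $(J_1+\dots+J_K)/K=d_K^{-Y}/K\to\infty$. ∎

### A.3 Proof of Theorem 3

**Lemma 6** *Let $0<Y\le(q-2)/3$, $x>1$ and $u=x^{-2/q}$. Then $Yu^{-Y-1}(1-u)\le\frac56(x-1)$.*

**Proof.** The left side increases with $Y$, so take $Y=(q-2)/3$. Put $x=e^{2t}$, $b=2/q<1$ and $f(t)=\sinh(t)/t$. The function $\log f$ is convex and vanishes at zero, so $f(bt)\le f(t)^b$. Therefore

$$\frac{Yu^{-Y-1}(1-u)}{x-1}=\frac23(1-b)\,e^{(1-b)t/3}\frac{f(bt)}{f(t)}\le\frac23\Big(\frac{e^{t/3}}{f(t)}\Big)^{1-b}.$$

Let $v=\sinh(t/3)\ge t/3$. Then $\sinh t=3v+4v^3$, so $f(t)\ge1+4v^2/3$. Also $e^{t/3}\le1+v+v^2/2\le\frac54(1+4v^2/3)$. Hence $e^{t/3}/f(t)\le5/4$, which proves the lemma. ∎

**Proof of Theorem 3.** In both parts $\Delta\ge\max(T,\Delta_*/2)$. Put $W=|Z|^2/p$ and $t=\Delta^2/64\ge2$. On $\{W\ge t\}$ we have $W\le4(W-1)^2/t$, so $\tau\le256V/\Delta^2$. Also $G\le Y\Delta_*^2$, because $2^{1/Y}-1\ge(\log2)/Y$. With $\epsilon=3\times10^{-5}$ it follows that

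$$(Y+1)\tau\le\epsilon,\qquad(G+\Delta_*^2)\tau\le4\epsilon(T-100)^2.\tag{23}$$

In particular $7000(1+G\tau)\le T^2\le\Delta^2$, so Lemma 3 applies.

(a) Here $\Delta^2-\Delta_*^2\ge T\Delta$. Lemma 3(a) and (23) give

$$2G(d_{G-1}-1)\ge\Delta_*^2+(T-24)\Delta-72\epsilon T^2>\Delta_*^2.$$

Thus $d_{G-1}>2^{1/Y}$. By (8), it remains to show that $J_K<1/2$ for $K>G$.

Suppose first that $x\le e^q$, so that $u=x^{-2/q}\ge e^{-2}$. Convexity of $k\mapsto k^{-2/q}$ gives $\bar d_K\ge u$. By (9) and Lemma 3(b) and (c),

$$J_K\le\frac{Y(u-9\tau)^{-Y-1}(1-u+58\tau)}{K-G}.$$

Bernoulli's inequality gives $(1-9\tau/u)^{Y+1}\ge1-67\epsilon$. Since $Y+1\le q/2$, we also have $u^{-Y-1}/(K-G)\le x/(K-G)\le2$. Lemma 6 and $G\ge2$ now yield

$$J_K\le\frac{5/(6G)+116\epsilon}{1-67\epsilon}<\frac12.$$

Suppose next that $x>e^q$. Put $\beta=(q-2)/(3q)$, so that $Y\le q\beta$ and $2(Y+1)/q\le1-\beta$. Each cluster is served by at most $K$ centers, so $d_K\ge K^{-2/q}$. Moreover $\beta K^{-\beta}\le1/(e\log K)\le1/(eq)$. By (9) and Lemma 3(c),

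$$J_K\le q\beta K^{-\beta}\,\frac{x}{x-1}\,(1+49\tau)\le\frac{1+49\epsilon}{e(1-e^{-2})}<\frac12.$$

(b) Here $\Delta_*^2-\Delta^2\ge3T^2$, and Lemma 3(b) gives $d_G\ge1-9\tau$. By (23),

$$2G\Big[2^{1/Y}(1-9\tau)-1-\frac{\Delta^2}{2G}\Big]=\Delta_*^2-\Delta^2-18G\tau-9\tau\Delta_*^2>0.$$

Hence $2(1+\Delta^2/(2G))^{-Y}>(1-9\tau)^{-Y}$. The claim follows from (14). ∎

### A.4 Proof of Corollary 1

Lemma 1 with $L=1$ and $y_1=\mu_1$ gives $(K-1)(d_{K-1}-d_K)\le1-d_K$. Since $d_K\ge K^{-2/q}$, (9) and Lemma 6 give $J_K\le5/6$, while $J_1=1$.

If $Y>q/2$, then (11) provides $k\ge2$ with $J_1+\dots+J_k=d_k^{-Y}>k$. One of these jumps exceeds $1$. ∎

### A.5 Proof of Proposition 1

Put $a_k=\log(1/d_k^0)/(2\log k)$, so that $1/q=\sup_ka_k$. By (6),

$$a_k\le\frac1p+\frac{\lambda-1}{2\log k}.\tag{24}$$

We also have $a_k\le(1-d_k^0)/\log k$ whenever $d_k^0\ge1/2$. Note that $\lambda,\kappa,\sigma\ge1$.

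(a) The centers of an optimal codebook have weighted mean zero, so they span at most $k-1$ dimensions. Hence $1-d_k^0\le(k-1)/p$. For $k\le p/2$ this gives $a_k\le(k-1)/(p\log k)\le1/(2\log(p/2))$. For larger $k$, (24) gives $a_k\le\lambda/(2\log(p/2))$.

(b) Let $c$ be an optimal quantizer of $Z$, and let $R_l=I(Z_l;c)$. Independence gives $\sum_lR_l\le\log k$. Split $Z_l$ according to whether $|Z_l|\le t$, and center both parts. Pinsker's inequality for the bounded part and the fourth moment bound for the other give

$$E\big(E[Z_l\mid c]\big)^2\le4t^2R_l+2\kappa/t^2.$$

Averaging over $l$ and optimizing over $t$ yields $1-d_k^0\le\sqrt{32\kappa\log k/p}$. If $\log k\le p/(128\kappa)$, then $a_k\le7\sqrt{\kappa/p}$. Otherwise (24) gives $a_k\le64\kappa\lambda/p$. Both bounds are at most $64\kappa\lambda/\sqrt p$.

(c) The Jensen argument in Lemma 2 gives $|c_i|^2\le2\sigma^2\log(1/w_i)$, so $1-d_k^0\le2\sigma^2\log k/p$. If $\log k\le p/(4\sigma^2)$, then $a_k\le2\sigma^2/p$. Otherwise (24) gives $a_k\le2\sigma^2\lambda/p$. ∎

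### A.6 Proof of Theorem 4

As $\Delta\to\infty$, Lemma 3 shows that $d_{G-1}\to\infty$ and $d_K\to\bar d_K>0$ for $K\ge G$, uniformly in the means. So $J_G\to1$ and $J_K\to0$ for $K<G$.

For $K>G$, let $k$ be the largest entry of an allocation attaining $\bar d_K$. Then $2\le k\le K-G+1$, and

$$\bar d_K\ge d_k^0,\qquad\bar d_{K-1}-\bar d_K\le d_{k-1}^0-d_k^0.$$

For $\delta\ge0$, the function $t^{-Y}-(t+\delta)^{-Y}$ decreases in $t$ and increases in $\delta$. Hence $\lim J_K\le J_k^0<1$. This proves the result for finite $K_{max}$.

Under the additional hypotheses, combine (5), (9), (15) and $d_K\ge d_K^0$. For $K\ge2G$ this gives $J_K\le BK^{2Y/p-1}$, where $B$ does not depend on $K$ or the means. Since $Y<p/2$, all jumps beyond a fixed index are below $1/2$, and the finite case applies to the rest.

Finally, the same bound with $G=1$ shows that the jumps $J_k^0(Y_0)$ at power $Y_0=p/4$ are bounded. For $Y\le Y_0$ and $k\ge2$,

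$$J_k^0(Y)=Y\int_{d_k^0}^{d_{k-1}^0}t^{-Y-1}\,dt\le\frac Y{Y_0}J_k^0(Y_0).$$

So (12) holds for all $k$ when $Y$ is small. ∎
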